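# Minimum-Power Edge Multicovers: Below Ratio Two for Arbitrary Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Min-Power b-Edge-Cover* problem (MPb-EC) we are given a simple undirected graph with edge costs and degree requirements. We must choose a subgraph that meets the requirements, and each node pays for its most expensive chosen edge. Hajiaghayi, Kortsarz, Mirrokni and Nutov approximated the minimum total payment within $O(\log^4 n)$. Belgi and Nutov recently reached the ratio $2-1/(4(k+1))$, where $k$ is the largest requirement, and showed that the constant 2 is optimal under the Unique Games Conjecture. In terms of the number $n$ of nodes, their ratio is $2-\Theta(1/n)$. We give a randomized polynomial-time algorithm with expected ratio $2-\Omega(\sqrt{\log\log n/\log n})$, for all nonnegative costs and all requirements. The algorithm rounds a semidefinite relaxation. We also show that the integrality gap of this relaxation matches our ratio, up to the constant in the lower-order term.

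## 1. Introduction

A radio station that reaches its farthest partner reaches the nearer ones at no extra expense. The energy used by a wireless network is therefore measured by one maximum per station, rather than by a sum over links. A basic way to protect such a network against failures is to give each station a prescribed number of neighbors. This degree problem is also the first step in algorithms for min-power connectivity.

Hajiaghayi, Kortsarz, Mirrokni and Nutov [10, Theorem 1] proved that the degree problem is APX-hard and approximated it within $O(\log^4 n)$. The ratio was lowered to $O(\log n)$ in [15] and to $O(\log k)$ in [6], where $k$ is the largest requirement. Belgi and Nutov [3] then obtained $2-1/(4(k+1))$. They also gave a reduction from Vertex Cover, which excludes every constant ratio below 2 under the Unique Games Conjecture.

This leaves the question of how far below 2 one can get when the requirements are unrestricted. For Vertex Cover, Karakostas [13] obtained $2-\Omega(1/\sqrt{\log n})$ from the structure theorem of Arora, Rao and Vazirani [1]. The reduction of [3] runs in the wrong direction to transfer such an algorithm, and the ratio of [3] is $2-\Theta(1/n)$ when $k=\Theta(n)$.

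We use the following notation. The input is a simple undirected graph $\mathcal G=(V,\mathcal E)$ on $n\ge3$ nodes, with nonnegative rational costs $c(e)$ and integer requirements $0\le b(v)\le\deg_{\mathcal E}(v)$. For $F\subseteq\mathcal E$, the *power* $p_F(v)$ is the largest cost of an edge of $F$ at $v$, or 0 if there is none. The power of $F$ is $\sum_v p_F(v)$. We call $F$ a *$b$-edge cover* if $\deg_F(v)\ge b(v)$ for all $v$. MPb-EC asks for a $b$-edge cover of minimum power, and opt denotes this minimum. We write $z^+=\max\{z,0\}$ and
$$\lambda_n=\sqrt{\frac{\ln\ln n}{\ln n}}.$$

**Theorem 1.** *There are an absolute constant $\gamma>0$ and a randomized polynomial-time algorithm for* MPb-EC *that always returns a $b$-edge cover, of expected power at most $(2-\gamma\lambda_n)\,\mathrm{opt}$.*

This improves on [3] once $k$ exceeds a constant multiple of $\sqrt{\log n/\log\log n}$. The improvement is asymptotic, as our $\gamma$ is very small. The algorithm of [3] is deterministic, and its guarantee remains better for fixed $k$.

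The algorithm rounds the relaxation (SDP) of Section 2, and its analysis shows that opt is at most $2-\gamma\lambda_n$ times the value of (SDP). No rounding can do asymptotically better relative to that value.

**Theorem 2.** *For infinitely many $n$ there is an $n$-node instance of* MPb-EC *on which* opt *is at least $2-O(\lambda_n)$ times the value of* (SDP).

By [10, Theorem 3(i)], ratio $\rho$ for MPb-EC and ratio $\alpha$ for Min-Cost $k$-Connected Spanning Subgraph give ratio $2\alpha+\rho$ for the min-power version of the latter problem. Theorem 1 thus gives expected ratio $2\alpha+2-\gamma\lambda_n$ there.

| Source | Ratio for MPb-EC | In terms of $n$ only |
|---|---|---|
| [10] | $\min\{O(\log^4 n),k+1\}$ | $O(\log^4 n)$ |
| [15], [6] | $O(\log n)$, then $O(\log k)$ | $O(\log n)$ |
| [3] | $2-1/(4(k+1))$ | $2-\Theta(1/n)$ |
| Theorem 1 (randomized) | $2-\gamma\lambda_n$ | $2-\Omega(\sqrt{\log\log n/\log n})$ |

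**Table 1.** Approximation ratios for general costs and requirements.

Our starting point is the rounding of Belgi and Nutov. Every node independently draws its power from the upper half of a fractional distribution, and the remaining deficiencies are repaired greedily. We save on this by lowering the distributions of a small set of nodes, chosen by a Gaussian threshold in the spirit of Halperin [11] and Karakostas [13].

In Vertex Cover it would suffice for this set to be independent. Here a node may depend on many neighbors, each to a small extent, so even an independent set can cause large deficiencies. Most of the work goes into bounding this damage, both inside and outside the set.

Section 2 proves Theorem 1, except for a geometric lemma that is proved in Section 3. Section 4 proves Theorem 2.

## 2. Proof of Theorem 1

**The relaxation.** Scale the costs to integers. Let $0=c_0<c_1<\dots<c_L$ be the distinct numbers among 0 and the edge costs, and let $c_{L+1}=\infty$.

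A *pair* $a=(v,i)$, where $0\le i\le L+1$, stands for the statement "$v$ has power at least $c_i$". Its *length* is $\ell_a=c_i-c_{i-1}$ if $1\le i\le L$, and 0 otherwise. For adjacent $u,v$ we also write $uv$ for the pair $(u,j)$ with $c_j=c(uv)$. The order matters: the pair $uv$ says that $u$ reaches $v$. Let $N_{v,i}$ be the set of neighbors $u$ of $v$ with $c(uv)<c_i$.

Take a unit vector $y_0$ and a unit vector $y_a$ for each pair, and put
$$x_a=\tfrac12(1+\langle y_0,y_a\rangle),\qquad h_a=1-2x_a,\qquad J(a,a')=\tfrac14\langle y_0+y_a,\;y_0-y_{a'}\rangle .$$
The program (SDP) minimizes $Z=\sum_a\ell_ax_a$ subject to
$$\|y-y''\|^2\le\|y-y'\|^2+\|y'-y''\|^2\quad\text{for all }y,y',y''\in\{\pm y_0\}\cup\{\pm y_a\}_a, \tag{1}$$
$$x_{v,0}=1,\qquad x_{v,L+1}=0,\qquad J((v,j),(v,i))=0\quad\text{for all }v\text{ and }i\le j, \tag{2}$$
$$\sum_{u\in N_{v,i}}J(uv,(v,i))\ge b(v)(1-x_{v,i})\quad\text{for all }v,i. \tag{3}$$

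Given a $b$-edge cover, set $y_a=y_0$ if $a$ is true and $y_a=-y_0$ otherwise. Then $J(a,a')$ indicates that $a$ is true and $a'$ is false. The constraints hold, and $Z$ is the power of the cover. We may therefore fix a solution with $Z\le\mathrm{opt}$. Numerical precision is discussed at the end of the section.

By (1), the four products $\langle y_0\pm y_a,y_0\pm y_{a'}\rangle$ are nonnegative. Also $J(a,a')=\frac18\|y_a-y_{a'}\|^2+\frac12(x_a-x_{a'})$. Hence
$$0\le J(a,a')\le\min\{x_a,1-x_{a'}\},\qquad J(a,a'')\le J(a,a')+J(a',a''). \tag{4}$$
Since $x_a-x_{a'}=J(a,a')-J(a',a)$, it follows from (2) that $x_{v,i}$ is nonincreasing in $i$. From (3) and (4),
$$\sum_{u\in N_{v,i}}\min\Big\{1,\frac{2x_{uv}}{1+h_{v,i}}\Big\}\ge b(v)\qquad\text{whenever }x_{v,i}<1. \tag{5}$$

Let $w_v$ be the cost of the $b(v)$-th cheapest edge at $v$, with $w_v=0$ if $b(v)=0$. Call $(v,i)$ *forced* if $c_i\le w_v$. The forced pairs of $v$ have total length $w_v$. Each has $x_{v,i}=1$: for $i=0$ this is (2), and for $i\ge1$ it follows from (5), because $|N_{v,i}|<b(v)$.

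**Profiles.** A *profile* assigns a number $q_a\in[0,1]$ to every pair so that $q_{v,i}$ is nonincreasing in $i$, equals 1 on forced pairs, and equals 0 for $i=L+1$. It defines independent random powers $P_v\in\{c_0,\dots,c_L\}$ by $\Pr[P_v\ge c_i]=q_{v,i}$.

An edge $uv$ is *active* if $P_u,P_v\ge c(uv)$. The *deficiency* $D_v$ is the positive part of $b(v)$ minus the number of active edges at $v$. Let
$$\mathrm{val}(q)=\sum_a\ell_aq_a+\sum_vw_v\,\mathbb E D_v .$$
The following repair step is from [6, 3].

**Lemma 1.** *Given a profile $q$, one can sample in polynomial time a $b$-edge cover of expected power at most $\mathrm{val}(q)$.*

*Proof.* Draw the powers and take the active edges. At least $D_v$ of the $b(v)$ cheapest edges at $v$ are inactive, and we add $D_v$ of them. Each costs at most $w_v\le P_v$, so it requires only an increase of at most $w_v$ at its other end. The total power is at most $\sum_v(P_v+w_vD_v)$. □

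Fix the parameters
$$\delta=10^{-8}\lambda_n,\qquad \beta=120\,\delta,\qquad \varepsilon=100\,\beta,\qquad \eta=\tfrac1{30},\qquad \nu=10^{-5}.$$
A pair $a$ is *heavy* if $h_a<-\delta$, *balanced* if $|h_a|\le\delta$, and *light* if $h_a>\delta$. Forced pairs are heavy. Let $Z_{\rm light}$ be the contribution of the light pairs to $Z$.

**Lemma 2.** *If $Z_{\rm light}\ge\nu Z$, one can compute in polynomial time a profile with $\mathrm{val}(q)\le(2-\Omega(\delta))Z$.*

**Lemma 3.** *One can sample in polynomial time a profile with $\mathbb E\,\mathrm{val}(q)\le(2-\delta)Z+4\varepsilon Z_{\rm light}$.*

These lemmas imply Theorem 1. If $Z_{\rm light}\ge\nu Z$, use Lemma 2. Otherwise Lemma 3 gives expected value at most $(2-\delta/2)Z$, since $4\varepsilon\nu=0.48\,\delta$. In both cases finish with Lemma 1.

Both proofs need a bound on the expected deficiency. Belgi and Nutov [3, Lemma 7] prove such a bound for their rounding by a counting argument. We need a version that tolerates perturbed probabilities. Call an edge $uv$ *sure* if $q_{uv}=q_{vu}=1$, and put $\mu_{v,i}=\sum_{u\in N_{v,i}}q_{uv}$.

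**Lemma 4.** *Let $q$ be a profile, $v$ a node, and $0\le r\le b(v)$ an integer. Suppose that at least $b(v)-r$ edges at $v$ are sure, and that*
$$\mu_{v,i}\ge b(v)+\tfrac25\,r\,(1-q_{v,i})\qquad\text{whenever }q_{v,i}<1 .$$
*Then $\mathbb ED_v\le 5/(2e)<0.92$.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$. Let $\Pi_\mu$ denote a Poisson variable of mean $\mu$. The function $\psi(\mu)=\mathbb E(r-\Pi_\mu)^+$ is nonincreasing.

A convex function $f$ satisfies $f(j)\ge f(0)+j(f(1)-f(0))$ for all integers $j\ge0$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease the expectation of $f$. Replacing one summand at a time, we get $\mathbb E(r-X)^+\le\psi(\mathbb EX)$ for every sum $X$ of independent Bernoulli variables.

Generate $P_v$ as follows: draw $s$ uniformly from $[0,1)$, take the least $i$ with $s<1-q_{v,i}$, and set $P_v=c_{i-1}$. Given $s$, the number of active edges at $v$ is a sum of independent Bernoulli variables with mean $\mu_{v,i}$, and this sum includes all sure edges at $v$. Set aside $b(v)-r$ sure edges. The remaining sum has mean at least $r+\frac25rs$. Thus
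$$\mathbb ED_v\le\int_0^1\psi\big(r+\tfrac25rs\big)\,ds\le\frac5{2r}\int_r^\infty\psi(\mu)\,d\mu .$$
Since $\int_r^\infty\Pr[\Pi_\mu=j]\,d\mu=\Pr[\Pi_r\le j]$, the last integral equals
$$\sum_{j=0}^r(r-j)\Pr[\Pi_r\le j]=\tfrac12\,\mathbb E\big[(r-\Pi_r)(r+1-\Pi_r)^+\big]=\tfrac r2\Pr[\Pi_r\le r].$$
The second equality uses $\mathbb E[\Pi_rf(\Pi_r)]=r\,\mathbb Ef(\Pi_r+1)$ with $f(j)=(r+1-j)^+$.

Finally, $\Pr[\Pi_r\le r]$ is nonincreasing in $r$ (see [18]). Indeed, $e^{-\mu}\mu^r$ decreases for $\mu\ge r$, so
$$\Pr[\Pi_r\le r]-\Pr[\Pi_{r+1}\le r]=\int_r^{r+1}\frac{e^{-\mu}\mu^r}{r!}\,d\mu\ge\Pr[\Pi_{r+1}=r+1].$$
Hence $\Pr[\Pi_r\le r]\le\Pr[\Pi_1\le1]=2/e$, and the lemma follows. □

**Proof of Lemma 2:** For $0<\theta\le\delta$ let $\kappa=1-\theta/14$. Define a profile by $q_a=1$ if $h_a\le\theta$, and $q_a=2\kappa x_a$ otherwise.

*Claim:* $\mathbb ED_v\le0.92$ for every $v$.

*Proof:* Let $i_0$ be the least index with $h_{v,i_0}>\theta$. Put
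$$U=\{u\in N_{v,i_0}:h_{uv}>\theta\},\qquad R=\sum_{u\in U}2x_{uv},\qquad r=\big(b(v)-|N_{v,i_0}\setminus U|\big)^+ .$$
The edges from $v$ to $N_{v,i_0}\setminus U$ are sure, and $r\le R$ by (5).

Suppose $q_{v,i}<1$. Then $i\ge i_0$ and $h=h_{v,i}\in(\theta,1]$, so $\kappa-\frac1{1+h}\ge\frac h2-\frac h{14}=\frac37h$. Hence each $q_{uv}$ is at least the corresponding term of (5), and for $u\in U$ it exceeds that term by at least $\frac37h\cdot2x_{uv}$. This gives $\mu_{v,i}\ge b(v)+\frac37hr$. Also $1-q_{v,i}\le h+\theta/14\le\frac{15}{14}h$. As $\frac25\cdot\frac{15}{14}=\frac37$, Lemma 4 applies. □

Charge $w_v\mathbb ED_v$ to the forced pairs of $v$, in proportion to their lengths. Per unit of length, a pair then contributes to $\mathrm{val}(q)$ at most $2x_a$ if $h_a\le0$. It contributes $2x_a+h_a$ if $0<h_a\le\theta$, and $(2-\theta/7)x_a$ if $h_a>\theta$. Therefore
$$\mathrm{val}(q)\le2Z+B(\theta)-\frac{\theta\nu Z}{7},\qquad\text{where }B(\theta)=\sum_{a:\,0<h_a\le\theta}\ell_ah_a .$$

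Consider $\theta_j=2^{-j}\delta$ for $j=1,\dots,T$, where $T=84/\nu$. Summing a geometric series for each pair gives
$$\sum_{j=1}^T\frac{B(\theta_j)}{\theta_j}\le2\sum_{a:\,0<h_a\le\delta}\ell_a\le6Z,$$
since these pairs have $x_a\ge1/3$. So some $j$ has $B(\theta_j)\le\theta_j\nu Z/14$. For this choice $\mathrm{val}(q)\le(2-2^{-T}\nu\delta/14)Z$. Both $T$ and $\nu$ are absolute constants. □

For Lemma 3 we need the following statement, proved in Section 3. We write $\omega(X)=\sum_{v\in X}\omega_v$.

**Lemma 5.** *Let $y_v$, $v\in C$, be at most $n$ unit vectors such that $\{\pm y_v\}$ satisfies the triangle inequalities (1), and let $\omega_v>0$ be weights. Let $t\ge2$ and $0<\Delta\le\frac1{64}\min\{1,t/\sqrt{\ln 2n}\}$. For a standard Gaussian vector $g$ let $S_g=\{v\in C:\langle g,y_v\rangle\ge t\}$. One can compute in polynomial time a set $X_g\subseteq S_g$ such that $\|y_u+y_v\|^2>\Delta$ for all distinct $u,v\in S_g\setminus X_g$, and*
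$$\mathbb E\,\omega(X_g)\le2e^{-2t^2}\omega(C).$$

**Proof of Lemma 3:** We start from the slightly inflated profile
$$\bar q_a=\min\Big\{1,\frac{2x_a}{1-\varepsilon}\Big\},$$
in which $\bar q_a=1$ exactly when $h_a\le\varepsilon$. We will cap it at $1-\eta$ on the non-heavy pairs of a random node set $S$. We will then raise it at the nodes that depend too much on $S$.

Let $C$ be the set of nodes that have a balanced pair. For $v\in C$ let $a_v=(v,m_v)$ be the balanced pair of least index. Write $y_v=y_{a_v}$ and $N_v=N_{v,m_v}$, and let $\omega_v$ be the total length of the balanced pairs of $v$. The heavy pairs of $v$ are those of index less than $m_v$.

For $v\in C$ and $u\in N_v$ define
$$z_{uv}=\frac{J(uv,a_v)}{1-x_{a_v}},\qquad \sigma_{uv}=\bar q_{uv}-z_{uv},\qquad d_{uv}=\big(\bar q_{uv}-(1-\eta)\big)^+ ,$$
and let $\sigma_v=\sum_{u\in N_v}\sigma_{uv}$. By (3), $\sum_{u\in N_v}z_{uv}\ge b(v)$. Thus $\sigma_{uv}$ is the surplus that $u$ offers to $v$, while $d_{uv}\le\eta\bar q_{uv}$ is what the cap could take away. Call $u\in N_v$ *exposed* (for $v$) if $u\in C$ and the pair $uv$ is not heavy.

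*Claim 1:* Let $v\in C$ and $u\in N_v$. Then $\sigma_{uv}\ge0$, and the following hold.

(a) If $\bar q_{uv}<1$, then $\sigma_{uv}\ge\varepsilon\bar q_{uv}/2$.

(b) If $u$ is exposed and $\langle y_u,y_v\rangle>-1+2\varepsilon$, then $\sigma_{uv}\ge\varepsilon\bar q_{uv}/2$.

(c) If $u$ is exposed and $\langle y_u,y_v\rangle>0$, then $d_{uv}\le\sigma_{uv}/4$.

*Proof:* By (4), $z_{uv}\le\min\{1,2x_{uv}/(1-\delta)\}\le\bar q_{uv}$. If $\bar q_{uv}<1$, this gives $z_{uv}\le\frac{1-\varepsilon}{1-\delta}\bar q_{uv}\le(1-\varepsilon/2)\bar q_{uv}$, which is (a).

If $u$ is exposed, then $J(uv,a_u)=0$ by (2), so $J(uv,a_v)\le J(a_u,a_v)$ by (4). Consequently
$$1-z_{uv}\ge\frac{1-x_{a_v}-J(a_u,a_v)}{1-x_{a_v}}=\frac{1+h_{a_u}+h_{a_v}+\langle y_u,y_v\rangle}{2(1+h_{a_v})}.$$
In (b) the right side is at least $(2\varepsilon-2\delta)/3\ge\varepsilon/2$. This settles the case $\bar q_{uv}=1$, and (a) settles the other case. In (c) the right side is at least $1/4$. So $d_{uv}>0$ implies $\sigma_{uv}\ge\frac14-\eta\ge4\eta\ge4d_{uv}$. □

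*The set $S$.* Choose $t$ so that a standard normal variable exceeds $t$ with probability $\beta$. Then $t\ge2$, and
$$\beta\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge8e^{-2t^2}.$$
Since $\beta\le\lambda_n\le(\ln n)^{-1/4}$, we get $t^2\ge\frac18\ln\ln n$, and so $t/\sqrt{\ln 2n}\ge\lambda_n/4$. Lemma 5 therefore applies for every $\Delta\le\lambda_n/256$. We use it with $\Delta=4\varepsilon$ to obtain $S_g$ and $X_g$.

For $v\in C$ let $A_v$ be the set of exposed $u\in N_v$ with $-1+2\varepsilon<\langle y_u,y_v\rangle\le0$. Call $v\in S_g$ *overloaded* if $\sum_{u\in A_v\cap S_g}d_{uv}>\sigma_v/4$. Let $S$ consist of the nodes of $S_g\setminus X_g$ that are not overloaded. Distinct $u,v\in S$ satisfy $\langle y_u,y_v\rangle>-1+2\varepsilon$.

*Claim 2:* $\Pr[v\in S]\le\beta$ for every $v$, and $\mathbb E\,\omega(S)\ge\beta\,\omega(C)/2$.

*Proof:* The first statement holds because $S\subseteq S_g$.

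For $u\in A_v$ write $y_u=-\rho y_v+\sqrt{1-\rho^2}\,y'$, where $0\le\rho<1$ and $y'$ is a unit vector orthogonal to $y_v$. If $u,v\in S_g$, then $\langle g,y'\rangle\ge t$. The latter event is independent of $\langle g,y_v\rangle$, so $\Pr[u\in S_g\mid v\in S_g]\le\beta$. By Claim 1(b),
$$\mathbb E\Big[\sum_{u\in A_v\cap S_g}d_{uv}\;\Big|\;v\in S_g\Big]\le\frac{2\eta\beta}{\varepsilon}\,\sigma_v\le\frac{\sigma_v}{16}.$$
By Markov's inequality, $v$ is overloaded with probability at most $\beta/4$. (If $\sigma_v=0$, the sum vanishes.) Also $\mathbb E\,\omega(X_g)\le\beta\,\omega(C)/4$, while $\mathbb E\,\omega(S_g)=\beta\,\omega(C)$. □

*The profile.* For every $v\in V$ let $i_v$ be the least index with $h_{v,i_v}>\varepsilon$. Let $U_v$ be the set of $u\in N_{v,i_v}$ for which the pair $uv$ is not heavy. Put
$$R_v=\sum_{u\in U_v}\bar q_{uv},\qquad \xi_v=\frac1{R_v}\sum_{u\in U_v\cap S}\bar q_{uv},$$
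with $\xi_v=0$ if $R_v=0$. Then $0\le\xi_v\le1$, and $\mathbb E\xi_v\le\beta$ by Claim 2. For a pair $a$ of $v$ define $q_a$ as follows.

- If $v\in S$, let $q_a=1$ when $a$ is heavy, and $q_a=\min\{\bar q_a,1-\eta\}$ otherwise.
- If $v\notin S$, let $q_a=1$ when $h_a\le\xi_v/2$, and $q_a=\bar q_a$ otherwise.

This is a profile, and $q_a\ge(1-\eta)\bar q_a$ for all $a$. Moreover, $q_a\ge\bar q_a$ unless $a$ is a non-heavy pair of a node in $S$. In the next two claims $g$ is fixed, and expectations are over the powers.

*Claim 3:* If $v\notin S$, then $\mathbb ED_v\le0.92$.

*Proof:* Let $\bar\mu_i=\sum_{u\in N_{v,i}}\bar q_{uv}$. Consider $i\ge i_v$ and write $h=h_{v,i}>\varepsilon$. Each $\bar q_{uv}$ is at least the corresponding term of (5). For $u\in U_v$ we have $2x_{uv}\le(1+\delta)\bar q_{uv}$, so the excess is at least $\frac{h-\delta}{1+h}\bar q_{uv}\ge0.49\,h\,\bar q_{uv}$. Hence
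$$\bar\mu_i\ge b(v)+0.49\,h_{v,i}R_v\qquad\text{for all }i\ge i_v. \tag{6}$$
The edges from $v$ to $N_{v,i_v}\setminus U_v$ are sure. Let $r=(b(v)-|N_{v,i_v}\setminus U_v|)^+$. Since $\bar\mu_{i_v}\ge b(v)$, we have $r\le R_v$.

Now suppose $q_{v,i}<1$, and again write $h=h_{v,i}$. Then $i\ge i_v$, $\xi_v<2h$, and $1-q_{v,i}\le h$. In passing from $\bar q$ to $q$, the neighbors in $N_{v,i_v}$ lose at most $\eta\xi_vR_v$ in total. Every other neighbor keeps at least a $1-\eta$ fraction of its contribution. By (6),
$$\begin{aligned}\mu_{v,i}&\ge\bar\mu_{i_v}-\eta\xi_vR_v+(1-\eta)(\bar\mu_i-\bar\mu_{i_v})\\&=\eta\bar\mu_{i_v}+(1-\eta)\bar\mu_i-\eta\xi_vR_v\\&\ge b(v)+\big(0.49(1-\eta)-2\eta\big)hR_v\;\ge\;b(v)+\tfrac25hr .\end{aligned}$$
So Lemma 4 applies. □

*Claim 4:* If $v\in S$, then $\mathbb ED_v\le2/\varepsilon$.

*Proof:* We always have $P_v\ge c_{m_v-1}$, so $v$ reaches all of $N_v$. Let $X$ be a sum of independent Bernoulli variables with means $q'_u=\min\{q_{uv},\bar q_{uv}\}$, $u\in N_v$. Then $\mathbb ED_v\le\mathbb E(b(v)-X)^+$.

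The difference $\bar q_{uv}-q'_u$ equals $d_{uv}$ if $u$ is exposed and lies in $S$, and equals 0 otherwise. An exposed $u\in S$ either lies in $A_v\cap S_g$ or falls under Claim 1(c). As $v$ is not overloaded, the differences sum to at most $\sigma_v/2$. Thus $\mathbb EX\ge b(v)+\sigma_v/2$. By Claim 1(a),
$$\operatorname{Var}X\le\sum_{u\in N_v}\bar q_{uv}(1-\bar q_{uv})+\sum_{u\in N_v}(\bar q_{uv}-q'_u)\le\frac{2\sigma_v}\varepsilon+\frac{\sigma_v}2\le\frac{4\sigma_v}\varepsilon .$$
If $\sigma_v=0$, then $X\ge b(v)$ with probability one. Otherwise apply the inequality $(z-s)^+\le z^2/(4s)$ with $z=\mathbb EX-X$ and $s=\sigma_v/2$. It gives $\mathbb E(b(v)-X)^+\le\operatorname{Var}X/(2\sigma_v)\le2/\varepsilon$. □

Averaging over $g$ as well, Claims 2–4 give $\mathbb ED_v\le0.92+2\beta/\varepsilon=0.94$. Charge $w_v\mathbb ED_v$ to the forced pairs as before, and consider each type of pair.

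*Heavy pairs.* Per unit of length, a forced pair contributes at most $1.94\le(2-\delta)x_a$. Any other heavy pair contributes $1\le2x_a/(1+\delta)\le(2-\delta)x_a$.

*Balanced pairs.* Together they contribute $\omega(C)-\eta\,\mathbb E\,\omega(S)\le(1-2\delta)\,\omega(C)$, by Claim 2. Their share of $Z$ is at least $(1-\delta)\,\omega(C)/2$. So they contribute at most $2-2\delta$ times their share.

*Light pairs.* For a light pair $a$ of $v$ we have $1-\bar q_a\le h_a$, and hence
$$\mathbb Eq_a\le\bar q_a+h_a\Pr[\xi_v\ge2h_a].$$
The last term is at most $\beta/2$ by Markov's inequality. It vanishes unless $h_a\le1/2$, that is, unless $x_a\ge1/4$. Thus $\mathbb Eq_a\le2x_a/(1-\varepsilon)+2\beta x_a\le(2+3\varepsilon)x_a$.

Adding the three bounds gives $\mathbb E\,\mathrm{val}(q)\le(2-\delta)Z+4\varepsilon Z_{\rm light}$. □

**Remark:** An exact solution of (SDP) is not needed. Apart from semidefiniteness, all constraints are linear in the Gram matrix and define a rational polytope. Fix a rational $\zeta\in[\varepsilon/4,\varepsilon/2]$. Use the ellipsoid method [9] to approximately maximize the least eigenvalue over this polytope, with a binary search on an integer bound for $Z$. This yields a matrix $A$ that satisfies the linear constraints exactly, has $Z\le\mathrm{opt}$, and has $A+\zeta I\succeq0$.

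Read all inner products above as entries of $A$, but generate $S_g$ and $X_g$ from unit vectors with Gram matrix $(A+\zeta I)/(1+\zeta)$. These vectors satisfy (1), and their inner products have the same signs as the entries of $A$. Taking $\Delta=5\varepsilon$ ensures that distinct nodes of $S$ have $A$-entry greater than $-1+2\varepsilon$. The rest of the proof is unchanged.

## 3. Proof of Lemma 5

The lemma is a weighted form, for large thresholds $t$, of the structure theorem of Arora, Rao and Vazirani [1] as sharpened by Lee [16]. We follow Rothvoss [17] in tracking expected maxima over growing balls. An exponential potential takes the place of his case analysis.

We use two standard facts [4, Theorem 5.6 and Section 2.5].

- If $f$ is $\sigma$-Lipschitz and $g$ is a standard Gaussian vector, then for $s>0$ each of the events $f(g)>\mathbb Ef+s$ and $f(g)<\mathbb Ef-s$ has probability at most $e^{-s^2/(2\sigma^2)}$.
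- The maximum of $M$ centered Gaussian variables, each of variance at most $\sigma^2$, has expectation at most $\sigma\sqrt{2\ln M}$.

Let $H$ be the graph on $C$ in which $u$ and $v$ are adjacent if $\|y_u+y_v\|^2\le\Delta$. A *packing* gives nonnegative values to edges so that the *load* of each node $v$, the sum of the values at $v$, is at most $\omega_v$. For $U\subseteq C$ let $m_g(U)$ be the largest total value of a packing in $H[U\cap S_g]$.

As in [2], build a maximal packing in $H[S_g]$ greedily, and let $X_g$ be the set of nodes whose load equals their weight. This set meets every edge of $H[S_g]$, and $\omega(X_g)\le2m_g(C)$. With $\rho=e^{-2t^2}$, it remains to prove that $\mathbb E\,m_g(C)\le\rho\,\omega(C)$.

Suppose not, and choose $U\subseteq C$ maximizing $\mathbb E\,m_g(U)-\rho\,\omega(U)$. Then $U\neq\emptyset$. Let $M_g$ be an optimal packing in $H[U\cap S_g]$, chosen as a function of $S_g$, and let $M_g(v)$ be the load of $v$. Deleting $v$ from $U$ lowers $m_g(U)$ by at most $M_g(v)$. The choice of $U$ therefore gives
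$$\mathbb E\,M_g(v)\ge\rho\,\omega_v\qquad\text{for all }v\in U. \tag{7}$$

Let $K=\lfloor\sqrt{\ln2n}/t\rfloor+1$, so that $K\Delta\le1/32$. Let $Y=\{\pm y_v:v\in C\}$. For $y\in Y$ and $0\le j\le K$ define
$$f_j(y,g)=\max\{\langle g,y'-y\rangle:\ y'\in Y,\ \|y'-y\|^2\le j\Delta\}.$$
This function is $32^{-1/2}$-Lipschitz in $g$. Since $f_j(-y,g)=f_j(y,-g)$, the variables $f_j(y_v,g)$ and $f_j(-y_v,g)$ have a common mean $\phi_j(v)$. By the second fact above,
$$0=\phi_0(v)\le\phi_1(v)\le\dots\le\phi_K(v)\le\tfrac14\sqrt{\ln2n}. \tag{8}$$
Put $\pi_j(v)=e^{-4t\phi_j(v)}$ and $\Psi_j=\sum_{v\in U}\omega_v\pi_j(v)$.

*Claim:* $\Psi_{j+1}\le e^{-t^2}\Psi_j$ for $0\le j<K$.

*Proof:* Let $uv$ be an edge of $H$. By the triangle inequality, every point of $Y$ within squared distance $j\Delta$ of $y_u$ is within squared distance $(j+1)\Delta$ of $-y_v$. Hence, for every $g$,
$$f_{j+1}(-y_v,g)\ge f_j(y_u,g)+\langle g,y_u+y_v\rangle. \tag{9}$$
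Taking expectations gives $\phi_{j+1}(v)\ge\phi_j(u)$. Together with (8), this shows that $\pi_{j+1}(v)\le\min\{\pi_j(u),\pi_j(v)\}$.

Let $I_u$ be the indicator of $f_j(y_u,g)<\phi_j(u)-t/2$, and let $I'_v$ be the indicator of $f_{j+1}(-y_v,g)>\phi_{j+1}(v)+t/2$. By the first fact, each has expectation at most $e^{-4t^2}$. If $u,v\in S_g$ and $I_u=I'_v=0$, then (9) gives $\phi_{j+1}(v)\ge\phi_j(u)+t$. So for every edge $uv$ of $H[S_g]$,
$$\pi_{j+1}(v)\le(e^{-4t^2}+I_u)\,\pi_j(u)+I'_v\,\pi_j(v).$$
Multiply by the value of $uv$ in $M_g$, and sum over both orientations of all edges. Loads are at most weights, so
$$\sum_{v\in U}M_g(v)\,\pi_{j+1}(v)\le\sum_{v\in U}\omega_v\,(e^{-4t^2}+I_v+I'_v)\,\pi_j(v).$$
The numbers $\pi_j(v)$ do not depend on $g$. Taking expectations and using (7) yields $\rho\Psi_{j+1}\le3e^{-4t^2}\Psi_j$. The claim follows because $3e^{-2t^2}\le e^{-t^2}$. □

Thus $\Psi_K\le e^{-Kt^2}\omega(U)$. Some $v\in U$ then has $\phi_K(v)\ge Kt/4>\frac14\sqrt{\ln2n}$, contradicting (8). This proves Lemma 5, and with it Theorem 1. □

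## 4. Proof of Theorem 2

We pass a known gap instance for Vertex Cover through a version of the reduction of Belgi and Nutov [3]. In their reduction, successive group sizes differ by a factor equal to the number of vertices. We use a much smaller factor, so that $\log n$ grows only by a constant factor.

We need the Frankl–Rödl theorem, in the quantitative form used in [8, 14].

**Theorem 3 ([7]).** *There is an absolute constant $K_0$ with the following property. Let $0<\tau\le1/4$, and let $(1-\tau)m$ be an even integer. Join two points of $\{-1,1\}^m$ if their Hamming distance is $(1-\tau)m$. Every independent set of this graph has at most $m(1-\tau^2/K_0)^m2^m$ vertices.*

Let $s$ be a large integer and let $\tau=1/(4s)$. Choose a multiple $m=\Theta(s^2\log s)$ of $8s$ with $m(1-\tau^2/K_0)^m\le1/s$. Let $\Gamma$ be the graph of Theorem 3, and let $M=2^m$. Every vertex cover of $\Gamma$ has at least $(1-1/s)M$ vertices.

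The vectors in the next lemma are Charikar's [5]. Hatami, Magen and Markakis [12] showed that they satisfy the signed triangle inequalities. We include the short verification.

**Lemma 6 ([5, 12]).** *There are unit vectors $y_0$ and $y_v$, $v\in V(\Gamma)$, that together with their negatives satisfy (1), such that $\langle y_0,y_v\rangle=\theta=O(1/s)$ for all $v$, and $\langle y_0-y_u,y_0-y_v\rangle=0$ for all edges $uv$ of $\Gamma$.*

*Proof.* Let $\kappa=1-1/(2s)$ and $Q(z)=z^{2s}+2s\kappa^{2s-1}z$. Put $B_{uv}=Q(\langle u,v\rangle/m)/Q(1)$. Expanding the powers shows that $B$ is a convex combination of matrices $\chi\chi^{\mathsf T}$ with $\chi\in\{-1,1\}^M$.

The polynomial $Q$ is minimized at $-\kappa$, which is the value of $\langle u,v\rangle/m$ on edges. So $B_{uv}\ge-\rho$, with equality on edges, where
$$\rho=\kappa^2\cdot\frac{2s\kappa^{2s-1}}{1+2s\kappa^{2s-1}}=1-O(1/s).$$
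Let $\theta=(1-\rho)/(1+\rho)$. Take unit vectors $e_v$ orthogonal to $y_0$ with Gram matrix $B$, and set $y_v=\theta y_0+\sqrt{1-\theta^2}\,e_v$. Then
$$\begin{aligned}\langle y_0-y_u,y_0-y_v\rangle&=(1-\theta^2)(\rho+B_{uv}),\\ \langle y_0+y_u,y_0-y_v\rangle&=(1-\theta^2)(1-B_{uv}),\\ \langle y_0+y_u,y_0+y_v\rangle&=(1-\theta^2)(1/\rho+B_{uv}).\end{aligned}$$
All three are nonnegative, and the first vanishes on edges.

For unit vectors closed under negation, (1) says that $1+\langle y,y'\rangle+\langle y,y''\rangle+\langle y',y''\rangle\ge0$ for all triples. The displayed formulas cover the triples with one member in $\{\pm y_0\}$, and those with more such members are trivial. The inequality holds for the remaining triples because it holds for numbers $\pm1$, and the Gram matrix of the $y_v$ is again a convex combination of matrices $\chi\chi^{\mathsf T}$. □

**The reduction.** Let $T=s^s$. A *block* contains, for every vertex $v$ of $\Gamma$ and every $1\le j\le s$, a *group* $G_{v,j}$ of $s^{s-j}$ nodes of *rank* $j$. Whenever $u,v$ are adjacent in $\Gamma$ and $i<j$, join all of $G_{u,i}$ to all of $G_{v,j}$ by edges of cost $s^i$. The requirement of a node is its number of neighbors of lower rank. A block has at most $MT$ nodes.

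The instance consists of $T$ disjoint blocks and $MT$ *helpers* of requirement 0. Each helper is joined to each node of rank $j$ by an edge of cost $s^j$, for every $j$. We have $M\le n\le2MT^2$. Hence $\ln n=\Theta(s^2\log s)$ and $\lambda_n=\Theta(1/s)$.

**Lemma 7.** *The instance has $\mathrm{opt}\ge(s-2)MT^2$.*

*Proof.* Fix a $b$-edge cover and a block. Call $G_{v,j}$ *full* if all its nodes have power at least $s^j$. A full group has total power at least $T$.

A node of rank $j$ with power below $s^j$ can use only its edges to lower ranks, so it must use all of them. Hence, if $G_{v,j}$ is not full, then $G_{u,i}$ is full for every neighbor $u$ of $v$ and every $i<j$.

It follows that two adjacent vertices cannot each have two groups that are not full. The vertices with at least $s-1$ full groups thus form a vertex cover of $\Gamma$. So each of the $T$ blocks has power at least $(s-1)(1-1/s)MT\ge(s-2)MT$. □

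**Lemma 8.** *The value of* (SDP) *on the instance is at most $(s/2+O(1))MT^2$.*

*Proof.* Here $L=s$ and $c_i=s^i$ for $1\le i\le s$. For a node $p\in G_{v,j}$, give the pair $(p,i)$ the vector $y_0$ if $i<j$, the vector $y_v$ if $i=j$, and the vector $-y_0$ if $i>j$. A helper gets $y_0$ for $i\le s$ and $-y_0$ for $i=s+1$. Constraint (1) holds by Lemma 6, and (2) is immediate.

The right side of (3) vanishes for helpers, and for $p\in G_{v,j}$ when $i<j$. When $i=j$, each of the $b(p)$ lower-rank neighbors lies in a group of some neighbor $u$ of $v$. It contributes
$$1-x_{p,j}-\tfrac14\langle y_0-y_u,y_0-y_v\rangle=1-x_{p,j}.$$
When $i>j$, each of the $MT\ge b(p)$ helpers contributes 1. So (3) holds.

A node of rank $j$ adds at most $s^{j-1}+s^j(1+\theta)/2$ to $Z$. Each of the $sMT$ groups therefore adds at most $T(1/s+(1+\theta)/2)$, and the helpers add $MT^2$. The bound follows from $\theta=O(1/s)$. □

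By Lemmas 7 and 8, opt exceeds the value of (SDP) by a factor of at least $2-O(1/s)=2-O(\lambda_n)$. This proves Theorem 2.
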